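\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}

\title{Adversarial Multi-dueling Bandits with Hidden Low-Rank Utilities:\\ How Many Arms Must Be Compared?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider adversarial utility-based bandits in which the learner selects $m$ of $K$ arms in each round, earns their average reward, and observes only reward differences. The rewards depend linearly on $d$ hidden factors, and no features of the arms are given. We show that comparing $m=\Theta(d)$ arms at a time is necessary and sufficient to remove every power of $K$ from the $\sqrt T$ term of the regret. For $m\ge 32(d+1)$ we give a polynomial-time algorithm with regret $\tilde{\mathcal O}(\sqrt T+K)$. It tolerates approximate low rank at the optimal price, up to logarithms. For $m\le d/3$, every algorithm pays a power of $K$ times $\sqrt T$. For fixed $5\le m\le d/2$ and long horizons, the minimax regret is $K^{1/2-\Theta(m/d)}\sqrt T$ up to logarithms.
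\end{abstract}

\section{Introduction}

In an \emph{adversarial utility-based dueling bandit}, each of $K$ arms has a reward that changes arbitrarily with time. The learner picks two arms, collects their mean reward, and is told only how they compare. Gajane, Urvoy and Cl\'erot \cite{guc} showed that, when the feedback is the reward difference, the minimax regret over $T$ rounds is $\sqrt{KT}$ up to a logarithm. Their algorithm, {\sc rex3}, measures each arm against a second arm drawn from its own strategy.

Their motivation was the online comparison of search rankers, where the factor $\sqrt K$ is the main obstacle. Rankers are numerous, but their utilities may depend on a few aspects of the query and the user. The $K\times T$ reward matrix then has low rank, although nobody knows its factors. It is also possible to \emph{multileave} several rankers in one result list \cite{schuth,brost}. We therefore ask whether comparisons can exploit this hidden structure, and how many arms must be compared at once.

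Three difficulties arise. The structure has to be learned from a few entries of each reward vector. The adversary may introduce a new factor at any time and on very few arms. Finally, every observed arm is paid for, so the learner cannot keep a fixed panel of informative arms.

\subsection*{Main contribution}

We determine the required size $m$ of the comparisons up to a constant factor. For rewards with $d$ hidden factors:
\begin{itemize}
\item If $m\ge32(d+1)$, our algorithm {\sc rex-pca} has regret $\tilde{\mathcal O}(\sqrt T+K)$.\footnote{$\tilde{\mathcal O}$ omits powers of $\ln(KT)$. Subscripts list the parameters on which a constant depends. Otherwise all constants, including $c$ and $C$, are absolute.} Up to logarithms, the $\sqrt T$ term is that of a learner who sees all $K$ rewards. No stochastic, incoherence or spectral-gap assumption is needed.
\item If the rewards are only within total squared error $\mathcal E$ of such a model, the regret grows by $\tilde{\mathcal O}(\sqrt{\mathcal E/m})$. A lower bound $\Omega(\sqrt T+\sqrt{\mathcal E/m}+K/m)$ shows that a term of each kind is needed.
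\item If $m\le d/3$, the regret is at least a power of $K$ times $\sqrt T$, however large $T$ is. In particular, duels cannot remove the dependence on $K$. For $5\le m\le d/2$, the best possible saving in the exponent of $K$ is $\Theta(m/d)$.
\end{itemize}

\subsection*{Outline}

Section~\ref{sec:prev} reviews earlier work and defines the problem. Section~\ref{sec:alg} describes the algorithm. Sections~\ref{sec:upper} and~\ref{sec:lower} give the upper and lower bounds, and Section~\ref{sec:conc} concludes. The longer proofs are in the appendices.

\section{Previous Work and Notations}\label{sec:prev}

\subsection{Dueling and multi-dueling bandits}

The regret of {\sc rex3} is $\mathcal O(\sqrt{KT\ln K})$ \cite{guc}. Combining the sparring reduction \cite{akj} with Tsallis-INF removes the logarithm \cite{zs}. Stochastic multi-dueling bandits were introduced in \cite{brost}, and \cite{sui} models dependent arms through a given kernel. Without structure, $m$ observations per round only improve the adversarial rate to about $\sqrt{KT/m}$, even when they are free \cite{seldin}.

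\subsection{Previous work on structured rewards}

The closest problem is that of \emph{low-rank experts}, where the whole reward vector is revealed after each round. Hazan et al.\ \cite{hklm} obtain regret $\mathcal O(d\sqrt T)$ for an unknown subspace of dimension $d$, and Koren and Livni \cite{kl} improve the leading term to $\tilde{\mathcal O}(\sqrt{dT})$.

With one observation per round, the regret remains $\Omega(\sqrt{KT})$ even when the arms have almost identical rewards \cite{gl}. A second observation makes it possible to exploit a small range of rewards \cite{ts} or a given hierarchy of similar arms \cite{eldowa}. Saad et al.\ \cite{saad} use simultaneous observations to exploit an unknown covariance in stochastic best-arm identification. We know of no published regret bound that exploits an unknown subspace of adversarial rewards with a number of observations per round independent of $K$.

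\subsection{Adversarial multi-dueling bandits with hidden factors}

Before play, the environment fixes $x(1),\dots,x(T)\in[0,1]^K$, where $K\ge2$. In round $t$ the learner fills a list of $m\ge 2$ places with arms, repetitions being allowed. It gains the average reward over the list and observes $x_i(t)-x_j(t)$ for all listed $i,j$. The case $m=2$ is the model analysed in \cite{guc}. The horizon is known. The regret is $\mathbb G_{max}-\E\mathbb G_{alg}$, where $\mathbb G_{max}=\max_i\sum_tx_i(t)$ and $\mathbb G_{alg}$ is the learner's total gain.

The error of the best $d$-factor model is
\[
\mathcal E_d=\min\Big\{\sum_{t=1}^T\dist(x(t),U)^2:\ U\subseteq\R^K\text{ a subspace},\ \mathbf 1\in U,\ \dim U\le d+1\Big\}.
\]
Thus $\mathcal E_d=0$ exactly when $x_i(t)=c_t+\langle u_i,v_t\rangle$ for some scalars $c_t$ and vectors $u_i,v_t\in\R^d$. We write $R^*(d,\mathcal E)$ for the minimax regret over sequences with $\mathcal E_d\le\mathcal E$, leaving $K,T,m$ implicit.

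Unmarked norms are Euclidean for vectors and spectral for matrices. The principal submatrix of $A$ on a set $S$ is $A[S]$. Throughout,
\[
\Lambda=\lceil\log_2(KT)\rceil+2,\qquad s=\lfloor (m-1)/4\rfloor .
\]

\section{Relative Exploration with Principal Components}\label{sec:alg}

The algorithm guesses a subspace and uses it to reduce the variance of its reward estimates. The estimates must stay unbiased when the guess is wrong, and no arm may be overplayed because it is informative. The following definition collects these requirements.

\begin{definition}\label{def}
A \emph{probing scheme of quality $\Gamma\ge1$ for dimension $k$} receives a set $S$ of $n$ arms and a subspace $W\subseteq\R^S$ of dimension at most $k$. It draws a list of $2s$ arms of $S$, reads an unknown vector $z\in[-1,1]^S$ at these arms, and returns $\hat z\in\R^S$. For every $z$:
\begin{itemize}
\item[(a)] each arm occupies $2s/n$ places of the list in expectation;
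\item[(b)] $\E\hat z=z$, and $\|\hat z\|\le\Gamma n$ always;
\item[(c)] $\E\hat z\hat z^\top\preceq\Gamma nI$;
\item[(d)] $\E\|\hat z\|^2\le\Gamma n\,(1+\dist(z,W)^2/k)$.
\end{itemize}
\end{definition}

Ordinary importance sampling can have $\E\|\hat z\|^2$ of order $n^2/s$. Property (d) is much stronger when $z$ is close to $W$.

The pseudo-code of {\sc rex-pca} is Algorithm~\ref{alg}. It uses $\beta=C_0\Lambda^2\Gamma^{3/2}$, where $C_0$ is a sufficiently large absolute constant, and
\[
\mathcal P=\Big\{p\in\R^K:\ \sum_ip_i=1,\ p_i\ge\frac1{KT}\Big\},\qquad
\Psi(p)=\sum_i\Big(\frac{p_i\ln p_i}{\eta}-\beta\ln p_i\Big).
\]

\begin{algorithm}[h]
\caption{{\sc rex-pca}}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Parameters:} $\eta>0$, an integer $k\ge2$, a probing scheme of quality $\Gamma$ for dimension $k$.
\STATE \textbf{Initialization:} $q_i=1/K$ for all $i$, and one new group containing all arms.
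\FOR{$t=1,\dots,T$}
\STATE Let $p$ maximize $\langle p,\theta\rangle-\Psi(p)$ over $\mathcal P$, where $\theta_i=\sum_{t'<t}\hat c_i(t')+\beta/(10q_i)$.
\STATE While some $i$ has $p_i\le q_i/2$ or $p_i\ge2q_i$: halve or double this $q_i$ respectively, call {\sc regroup}$(i)$, and recompute $\theta$ and $p$. Denote the final $p$ by $p(t)$.
\STATE Draw $a,b\sim p(t)$ independently. Put $b$ in $m-4s$ places. Write $z(t)=x(t)-x_b(t)\mathbf 1$.
\STATE With probability $1-q_a/(2p_a)$, put $a$ in the other $4s$ places, set $\hat c(t)=0$, and end the round.
\STATE Otherwise \emph{explore} the group $G$ containing $a$. Let $W$ be spanned by eigenvectors for the $\min(k,|G|)$ largest eigenvalues of $\hat\Sigma_G$. Fill the $4s$ places by two independent runs of the scheme on $(G,W)$, obtaining estimates $\hat z,\hat z'$ of $z(t)|_G$.
\STATE Set $\hat c(t)=2\hat z/(|G|q_a)$ on $G$, and $\hat c(t)=0$ elsewhere.
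\STATE Add $(\hat z\hat z'^\top+\hat z'\hat z^\top)/2$ to $\hat\Sigma_G$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Step~4 is exponential weighing with an added logarithmic barrier, as in \cite{bcl}. At step~5, each arm keeps an \emph{anchor} $q_i$ within a factor two of its probability. The bonus $\beta/(10q_i)$ makes each move of an anchor contribute a negative term to the regret bound. Related negative terms are used to combine bandit algorithms in \cite{corral,fgmz}.

The arms are partitioned into \emph{groups}. The members of a group $G$ share an anchor $q_G$. The group stores its size at creation $n_G$ and a symmetric matrix $\hat\Sigma_G$, which is zero at creation. The procedure {\sc regroup}$(i)$ has three parts.
\begin{enumerate}
\item Remove $i$ from its group $G$, delete its row and column from $\hat\Sigma_G$, and create the group $\{i\}$.
\item If now $|G|\le n_G/2$, replace $G$ by a new group with the same members, or discard it if it is empty.
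\item While two groups have the same anchor and the same value of $\lfloor\log_2|G|\rfloor$, replace them by a new group equal to their union.
\end{enumerate}

Step~6 follows {\sc rex3} in drawing a reference arm from the current strategy. The feedback then reveals $z_i(t)$ for every listed arm $i$.

Step~10 estimates second moments by a product of independent estimates, a device used for subspace learning in \cite{gonen}. Here these estimates themselves use the current subspace. A better subspace gives less noise, which in turn gives a better subspace. This is how the cost of learning the factors stays nearly linear in $K$.

\section{Analysis}

\subsection{Upper bound for {\sc rex-pca}}\label{sec:upper}

We first need good probing schemes.

\begin{lemma}\label{lem:scheme}
Let $m\ge5$ and $k\ge2$.
\begin{itemize}
\item[(i)] If $4k\le s+1$, there is a polynomial-time scheme of quality $\Gamma=5\Lambda^2$.
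\item[(ii)] In all cases there is a scheme of quality $\Gamma=160\Lambda^2ks^2K^{k/(k+2s)}$.
\end{itemize}
\end{lemma}
\emph{The proof is in Appendix~\ref{app:scheme}.}

As in {\sc rex3}, the vector $\hat c(t)$ estimates the instantaneous regret against each arm.

\begin{lemma}\label{lem:unbiased}
Given the past, the expected gain in round $t$ is $\langle p(t),x(t)\rangle$, and the expectation of $\hat c(t)$ is $x(t)-\langle p(t),x(t)\rangle\mathbf 1$. Moreover $p_i(t)|\hat c_i(t)|\le4\Gamma\le\beta/2$ for all $i$.
\end{lemma}
\begin{proof}
A group $G$ is explored with probability $|G|q_G/2$, independently of $b$. By (a), the expected number of the last $4s$ places held by arm $i$ is $4s(p_i-q_i/2)+4sq_i/2=4sp_i$. The other places also have law $p$. By (b), $\hat c(t)$ has mean $z(t)$ given $b$, and we average over $b$. The last claim follows from (b) and $p_i<2q_i$.
\end{proof}

\begin{theorem}\label{thm:main}
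Let $m\ge5$. For every reward sequence and every $d$ with $2(d+1)\le k$, Algorithm~\ref{alg} satisfies
\[
\mathbb G_{max}-\E\mathbb G_{alg}\le\frac{\ln K}{\eta}+C\eta\,\Gamma\Lambda^3\Big(T+\frac{\mathcal E_d}{k}\Big)+C\,\Gamma^{3/2}\Lambda^3K .
\]
\end{theorem}
\emph{The proof is in Appendix~\ref{app:main}.}

Given a bound $\mathcal E\ge\mathcal E_d$, take $\eta^{-1}=\Lambda\sqrt{\Gamma(T+\mathcal E/k)}$. If $m\ge32(d+1)$, then $k=\lfloor m/16\rfloor$ satisfies $2(d+1)\le k$ and $4k\le s+1$. Lemma~\ref{lem:scheme}(i) gives our main bound.

\begin{corollary}\label{cor:large}
If $m\ge32(d+1)$, the regret of {\sc rex-pca} on every sequence with $\mathcal E_d\le\mathcal E$ is
\[
\mathcal O\Big(\Lambda^3\sqrt{T+\mathcal E/m}+\Lambda^6K\Big).
\]
\end{corollary}

This tuning does not use $d$. With $\mathcal E=mT$, it gives regret $\tilde{\mathcal O}(\sqrt T+K)$ even if $m$ rewards in every round are changed arbitrarily. The algorithm runs in polynomial time, counting eigendecompositions and the separable convex program of step~4 as exact operations. Indeed, the number of anchor moves is polynomial by Lemma~\ref{lem:master}.

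For smaller lists we take $k=2(d+1)$ and use Lemma~\ref{lem:scheme}(ii). That scheme searches over subsets of size $s$, so it is efficient only for fixed $m$.

\begin{corollary}\label{cor:small}
Let $m\ge5$ and $\alpha=\frac12-\frac{s}{2(d+1+s)}$. Then
\[
R^*(d,\mathcal E)=\tilde{\mathcal O}_{d,m}\big(K^{\alpha}\sqrt{T+\mathcal E}+K^{1+3\alpha}\big).
\]
\end{corollary}

\subsection{Lower bound for multi-dueling algorithms}\label{sec:lower}

In this section $K\ge8m$ and $T\ge K$. The bounds hold even if the learner sees the rewards of the listed arms themselves.

The adversary gives one arm a small advantage and hides it under low-rank noise. This works if no $m-1$ other arms can be combined to cancel that noise.

\begin{lemma}\label{lem:needle}
Let $u_1,\dots,u_K\in\R^D$ satisfy $\|u_j\|_1\le1/4$. Suppose each is at distance at least $\delta>0$ from the span of any $m-1$ others. Put $\Delta=\frac{\delta}{16}\sqrt{K/(mT)}$. Every algorithm has regret at least $\frac{\delta}{64}\sqrt{KT/m}$ on some sequence of the form
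\[
x_j(t)=\tfrac12+\langle u_j,\xi_t\rangle+\Delta\,\mathbf 1\{j=i\},\qquad \xi_t\in[-1,1]^D .
\]
\end{lemma}
\emph{The proof is in Appendix~\ref{app:needle}.}

\begin{theorem}\label{thm:lower}
If $d\ge2m$, then
\[
R^*(d,0)\ge c\,K^{\frac12-\frac{m-1}{d-m}}\sqrt{\frac{T}{dm}} .
\]
\end{theorem}
\begin{proof}
Take $D=d-1$, so that the sequences of Lemma~\ref{lem:needle} have $\mathcal E_d=0$. We find the vectors by a Gilbert--Varshamov argument. Put $r=d-m$ and $\lambda=\frac18(2K)^{-(m-1)/r}$, and draw $2K$ independent standard Gaussian vectors $g_j\in\R^D$.

Call $g_j$ bad if $\|g_j\|_1>4D$, or if it lies within $\lambda\sqrt r$ of the span of some $m-1$ others. The first event has probability at most $1/4$ by Markov's inequality. Each span has codimension at least $r$, and the Chernoff bound gives $\mathbb P(\chi_r^2\le\lambda^2r)\le(\lambda\sqrt e)^r\le(2\lambda)^r$. So the second event has probability at most $(2K)^{m-1}(2\lambda)^r\le1/4$.

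Hence some outcome has $K$ vectors that are not bad. Divide them by $16D$. Since $r\ge d/2\ge m$, they satisfy Lemma~\ref{lem:needle} with $\delta=\lambda\sqrt r/(16D)\ge cK^{-(m-1)/r}/\sqrt d$.
\end{proof}

The exponent of $K$ is positive when $m\le d/3$. Together with Corollary~\ref{cor:large}, this locates the threshold at $m=\Theta(d)$. For duels the exponent is $\frac12-\frac1{d-2}$, which approaches that of {\sc rex3} as $d$ grows. For $5\le m\le d/2$ and $T\ge K^4$, Theorem~\ref{thm:lower} and Corollary~\ref{cor:small}, with $s\ge m/8$, give
\[
\Omega_{d,m}\big(K^{\frac12-\frac{2m}{d}}\sqrt T\big)\ \le\ R^*(d,0)\ \le\ \tilde{\mathcal O}_{d,m}\big(K^{\frac12-\frac{m}{20d}}\sqrt T\big).
\]

\begin{theorem}\label{thm:lower2}
For all $d\ge1$ and $0\le\mathcal E\le KT$,
\[
R^*(d,\mathcal E)\ge c\big(\sqrt T+\sqrt{\mathcal E/m}+K/m\big).
\]
\end{theorem}
\begin{proof}
It suffices to obtain each term separately. Let $\mathbf e_i$ denote the coordinate vectors.

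First let $x(t)$ be $\mathbf e_1$ or $\mathbf 1-\mathbf e_1$ according to independent fair coins. Then $\mathcal E_1=0$. Every algorithm gains $T/2$ in expectation, while $\E\mathbb G_{max}\ge T/2+c\sqrt T$.

Next, for $\mathcal E>0$, apply Lemma~\ref{lem:needle} with $u_j=\delta\mathbf e_j$ and $\delta=\frac14\sqrt{\mathcal E/(KT)}$. All rewards are within $2\delta$ of $1/2$, so $\mathcal E_0\le\mathcal E$. The regret is at least $\sqrt{\mathcal E/m}/256$.

Finally let $\tau=\lfloor K/(2m)\rfloor$. When all rewards are zero, some arm $i$ is absent from the first $\tau$ lists with probability at least $1/2$. Set $x(t)=\mathbf e_i$ for $t\le\tau$ and $x(t)=0$ afterwards. That probability is unchanged, $\mathcal E_1=0$, and the regret is at least $\tau/2$.
\end{proof}

Thus, up to logarithms, Corollary~\ref{cor:large} is optimal in all parameters when $T\ge K^2$. For fixed $m$ it is optimal for all $T\ge K$.

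\section{Conclusion}\label{sec:conc}

Relative feedback can exploit $d$ hidden factors almost as well as full information, provided that order $d$ arms are compared at once. The price of not knowing the factors is then additive and nearly linear in $K$. With much shorter lists, the price multiplies $\sqrt T$.

We have not determined the constant in the threshold, the exact exponent below it, or the dependence of the additive term on $d$ and $m$. Our upper bounds require $m\ge5$. Like the analysis of \cite{guc}, they use exact reward differences. Independent noise on each arm counts towards $\mathcal E_d$.

\appendix

\section{Detailed Proof of Theorem~\ref{thm:main}}\label{app:main}

Each group learns its subspace at a cost proportional to its initial size. The total size of all groups is controlled by the number $N$ of anchor moves, and the negative term in the regret pays for these moves. We state the three ingredients here and prove them in the subsections below. Let
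\[
\sigma_t=\sum_i\min\{\eta p_i(t),\,2p_i(t)^2/\beta\}\,\hat c_i(t)^2 .
\]

\begin{lemma}\label{lem:master}
The number $N$ is always bounded by a polynomial in $K,T,1/\eta$. For every $u\in\mathcal P$,
\[
\sum_t\langle u-p(t),\hat c(t)\rangle\le\frac{\ln K}{\eta}+2\beta\Lambda K+\sum_t\sigma_t-\frac{\beta N}{80}.
\]
\end{lemma}

\begin{lemma}\label{lem:groups}
At step~6 there are at most $\Lambda^2$ groups, and each has $n_G/2<|G|\le n_G$. Over all groups ever created, $\sum_Gn_G\le K+5\Lambda N$.
\end{lemma}

\begin{lemma}\label{lem:pca}
Let $S_0\supseteq S_1\supseteq\dots\supseteq S_\tau$, with $|S_0|=n$ and $\tau\le T$. Let $z_1,\dots,z_\tau\in[-1,1]^{S_0}$ have total squared distance $H$ from a subspace of dimension at most $k/2$. Put $\Sigma_t=\sum_{j\le t}z_jz_j^\top$. Let $M_t$ be symmetric with $\|M_t-\Sigma_{t-1}[S_t]\|\le\varepsilon$, and let $W_t$ be spanned by its top $\min(k,|S_t|)$ eigenvectors. Then
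\[
\sum_{t\le\tau}\dist(z_t|_{S_t},W_t)^2\le6\Lambda\big(H+k(n+\varepsilon)\big).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $i^*$ be a best arm and take $u=(1-1/T)\mathbf e_{i^*}+\mathbf 1/(KT)$. Lemmas~\ref{lem:unbiased} and~\ref{lem:master} give
\begin{equation}\label{eq:start}
\mathbb G_{max}-\E\mathbb G_{alg}\le1+\frac{\ln K}\eta+2\beta\Lambda K+\E\Big[\sum_t\sigma_t-\frac{\beta N}{80}\Big].
\end{equation}
Let $U$ attain the minimum defining $\mathcal E_d$. Since $\mathbf 1\in U$, the numbers $e_t=\dist(z(t),U)^2=\dist(x(t),U)^2$ are deterministic and sum to $\mathcal E_d$.

\emph{Reduction to one group.} Let $\mathcal T_G$ be the set of rounds in which $G$ is explored, and write $n=n_G$. For $t\in\mathcal T_G$, let $S_t$ be the current members and $W_t$ the subspace used. Put
\[
v_t=\Gamma n\big(1+\dist(z(t)|_{S_t},W_t)^2/k\big),\qquad V_G=\sum_{t\in\mathcal T_G}v_t .
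\]
Let $\E_t$ denote expectation given everything before the two runs of the scheme in round $t$, including $b$ and the decision to explore. Then $v_t$ is known, and (d) gives $\E_t\|\hat z\|^2\le v_t$. Since $p_i<2q_G$ on $S_t$ and $|S_t|>n/2$,
\[
\sigma_t\le\omega_G\|\hat z\|^2,\qquad\text{where }\omega_G=\min\Big\{\frac{32\eta}{n^2q_G},\frac{128}{\beta n^2}\Big\}.
\]
Therefore $\E\sum_t\sigma_t\le\E\sum_G\omega_GV_G$.

\emph{Noise in the matrix.} We use the matrix Freedman inequality \cite[Theorem~1.2]{tropp}. For symmetric $K\times K$ martingale differences $X_t$ with $\|X_t\|\le R$, and for $y,v>0$, it gives
\[
\mathbb P\Big(\exists\tau:\ \Big\|\sum_{t\le\tau}X_t\Big\|\ge y\ \text{ and }\ \Big\|\sum_{t\le\tau}\E_tX_t^2\Big\|\le v\Big)\le2K\exp\Big(-\frac{y^2/2}{v+Ry/3}\Big).
\]
For $y=\sqrt{6\Lambda v}+2\Lambda R$, the right side is at most $2Ke^{-3\Lambda}$.

For $t\in\mathcal T_G$, let $X_t$ be the matrix added at step~10 minus its conditional mean $(z(t)z(t)^\top)[S_t]$, padded with zeros. Put $X_t=0$ in other rounds. By (b), $\|X_t\|\le2\Gamma^2n^2$. Every square matrix satisfies $(B+B^\top)^2\preceq2(BB^\top+B^\top B)$. With the independence of the two runs, (c) and (d), this gives
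\[
\E_tX_t^2\preceq\E_t\|\hat z'\|^2\cdot\E_t\hat z\hat z^\top\preceq\Gamma nv_tI .
\]
Every nonempty partial sum of the $v_t$ lies between $\Gamma n$ and $2^\Lambda\Gamma n$. We apply the inequality with $v=2^j\Gamma^2n^2$ for $j=0,\dots,\Lambda$, conditionally on the history when $G$ is first present at step~6. A group that reaches step~6 is identified by that round and its least member at that time, so there are at most $KT$ indices to consider.

By a union bound, there is an event $\mathcal A$ of probability at least $1-2K^2T(\Lambda+1)e^{-3\Lambda}\ge1-1/T$ on which, for all $G$ and $\tau$,
\begin{equation}\label{eq:noise}
\Big\|\sum_{t\le\tau}X_t\Big\|\le\varepsilon_G:=\sqrt{12\Lambda\Gamma nV_G}+4\Lambda\Gamma^2n^2 .
\end{equation}

\emph{Solving for $V_G$.} A group only loses members. On its current members, $\hat\Sigma_G$ is therefore the sum of $z(t)z(t)^\top$ over its earlier explorations, plus a principal submatrix of the sum in \eqref{eq:noise}. On $\mathcal A$, Lemma~\ref{lem:pca} applies with $S_0$ the initial members, $\varepsilon=\varepsilon_G$ and $H\le\sum_{t\in\mathcal T_G}e_t$. It yields
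\[
V_G\le6\Lambda\Gamma n\sum_{t\in\mathcal T_G}\Big(1+\frac{e_t}k\Big)+6\Lambda\Gamma n(n+\varepsilon_G).
\]
The last term is at most $C\sqrt{\Lambda^3\Gamma^3n^3V_G}+C\Lambda^2\Gamma^3n^3$. We bound the square-root term by $V_G/2$ plus a multiple of $\Lambda^3\Gamma^3n^3$ and rearrange:
\begin{equation}\label{eq:VG}
V_G\le12\Lambda\Gamma n\sum_{t\in\mathcal T_G}\Big(1+\frac{e_t}k\Big)+C_1\Lambda^3\Gamma^3n^3 .
\end{equation}
The constant $C_1$ does not depend on $C_0$.

\emph{Summing over groups.} We always have $\omega_Gv_t\le256\Gamma/\beta\le1$. So the complement of $\mathcal A$ contributes at most $1$ to $\E\sum_G\omega_GV_G$. On $\mathcal A$, multiply the two terms of \eqref{eq:VG} by the first and second expressions in $\omega_G$ respectively:
\[
\sum_G\omega_GV_G\le384\,\eta\Lambda\Gamma\sum_G\sum_{t\in\mathcal T_G}\frac{1+e_t/k}{n_Gq_G}+\frac{128C_1\Lambda^3\Gamma^3}{\beta}\sum_Gn_G .
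\]
In each round there are at most $\Lambda^2$ groups, and $G$ is explored with probability at most $n_Gq_G/2$. The double sum thus has expectation at most $\Lambda^2(T+\mathcal E_d/k)$. By Lemma~\ref{lem:groups} and $\beta^2=C_0^2\Lambda^4\Gamma^3$, the last term is at most $\beta(K+N)/80$ once $C_0$ is large enough. The terms in $N$ cancel in \eqref{eq:start}, and the theorem follows.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:master}}

Let $\Phi(\theta)=\max_{p\in\mathcal P}(\langle p,\theta\rangle-\Psi(p))$, and let $p$ be the maximizer. We claim that if $p_ig_i\le\beta/2$ for all $i$, then
\begin{equation}\label{eq:stab}
\Phi(\theta+g)\le\Phi(\theta)+\langle p,g\rangle+\sum_i\min\{\eta p_i,2p_i^2/\beta\}\,g_i^2 .
\end{equation}
Write $\Psi(p)=\sum_i\psi(p_i)$. By the first-order optimality of $p$,
\[
\Phi(\theta+g)-\Phi(\theta)-\langle p,g\rangle\le\sum_i\sup_{y>0}\big[(y-p_i)(g_i+\psi'(p_i))-\psi(y)+\psi(p_i)\big].
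\]
Each bracket is concave in $y$. Its derivative at $2p_i$ is at most $g_i-\beta/(2p_i)\le0$, so we may restrict to $y\le2p_i$. On this range $\psi''\ge\kappa_i:=\max\{1/(2\eta p_i),\beta/(4p_i^2)\}$. The supremum is thus at most $g_i^2/(2\kappa_i)$, which proves \eqref{eq:stab}.

Now follow $\Phi(\theta)$ through the run.
\begin{itemize}
\item Adding $\hat c(t)$ increases $\Phi$ by at most $\langle p(t),\hat c(t)\rangle+\sigma_t$, by Lemma~\ref{lem:unbiased} and \eqref{eq:stab}.
\item Halving $q_i$ adds $g_i=\beta/(10q_i)$ to $\theta_i$, and $p_ig_i\le\beta/20$. So $\Phi$ increases by at most $0.055\beta$.
\item Doubling $q_i$ subtracts $\beta/(20q_i)\ge\beta/(10p_i)$ from $\theta_i$. Since $\Phi$ is nondecreasing in $\theta_i$, we may use \eqref{eq:stab} with $g_i=-\beta/(10p_i)$. So $\Phi$ decreases by at least $0.08\beta$.
\end{itemize}
A move places $q_i$ between its old value and $p_i$. All anchors therefore stay in $[1/(KT),1]$, and the numbers of halvings and doublings satisfy $N_\downarrow-N_\uparrow\le K\log_2T$. Their total effect on $\Phi$ is at most
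\[
\beta(0.055N_\downarrow-0.08N_\uparrow)=-\frac{\beta N}{80}+0.0675\beta(N_\downarrow-N_\uparrow)\le-\frac{\beta N}{80}+0.0675\beta K\log_2T .
\]
Initially $\Phi=\beta K/10-\Psi(\mathbf 1/K)$. At the end $\Phi\ge\langle u,\sum_t\hat c(t)\rangle-\Psi(u)$, because the bonuses are positive. Also $\Psi(u)-\Psi(\mathbf 1/K)\le(\ln K)/\eta+\beta K\ln T$. Together these give the stated inequality.

The same argument applies to every finite initial part of the run, even one that stops inside step~5. Since $|\hat c_i(t)|\le\beta KT/2$ and $\sigma_t\le\beta K/2$, it bounds the number of moves by a polynomial in $K,T,1/\eta$. In particular step~5 terminates. \qed

\subsection{Proof of Lemma~\ref{lem:groups}}

There are at most $\Lambda$ possible anchors and at most $\Lambda$ values of $\lfloor\log_2|G|\rfloor$. The first statement then follows from parts 2 and 3 of {\sc regroup}.

The first group has size $K$, and part~1 creates $N$ singletons. A group created in part~2 is no larger than the number of departures from the group it replaces. These groups thus have total size at most $N$.

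For part~3, consider $\sum_G|G|\log_2|G|$ over the current groups. It starts at its largest possible value, $K\log_2K$. A departure lowers it by at most $\log_2(eK)\le\Lambda$. Merging groups of sizes $n\le n'<2n$ raises it by at least $n\ge(n+n')/3$. Hence the merged groups have total size at most $3\Lambda N$. \qed

\subsection{Proof of Lemma~\ref{lem:pca}}

The eigenvalues of $\Sigma_\tau$ after the largest $\lfloor k/2\rfloor$ sum to at most $H$. By monotonicity and interlacing, the same holds for every $\Sigma_t[S]$. So the $(k+1)$-th eigenvalue of such a matrix, if there is one, is at most $2H/k$.

Put $\lambda=n+\varepsilon+2H/k$, $A_t=\lambda I+\Sigma_{t-1}[S_t]$ and $B_t=M_t+(\lambda+\varepsilon)I$. Then $B_t\succeq A_t\succ0$. The eigenvalues of $B_t$ on $W_t^\perp$ are at most $2H/k+\lambda+2\varepsilon\le3\lambda$. Writing $y=z_t|_{S_t}$, we get
\[
\dist(y,W_t)^2\le3\lambda\,y^\top B_t^{-1}y\le3\lambda\,y^\top A_t^{-1}y .
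\]
We now adapt the usual log-determinant argument to shrinking sets. Let $f_t(S)=\ln\det(I+\Sigma_t[S]/\lambda)$. Since $y^\top A_t^{-1}y\le n/\lambda\le1$,
\[
y^\top A_t^{-1}y\le2\ln(1+y^\top A_t^{-1}y)=2\big(f_t(S_t)-f_{t-1}(S_t)\big).
\]
For $S'\subseteq S$, the difference $f_t(S)-f_t(S')$ is the log-determinant of a Schur complement of $I+\Sigma_t[S]/\lambda$. Schur complements are monotone in the positive definite order, so this difference is nondecreasing in $t$. Hence
\begin{align*}
\sum_{t\le\tau}\big(f_t(S_t)-f_{t-1}(S_t)\big)&=f_\tau(S_\tau)+\sum_{t<\tau}\big(f_t(S_t)-f_t(S_{t+1})\big)\\
&\le f_\tau(S_\tau)+\sum_{t<\tau}\big(f_\tau(S_t)-f_\tau(S_{t+1})\big)=f_\tau(S_1).
\end{align*}
Every eigenvalue of $\Sigma_\tau[S_1]$ is at most $nT$. Thus $f_\tau(S_1)\le\frac k2\ln(1+T)+H/\lambda\le k\Lambda/2$. The sum of squared distances is at most $3\lambda k\Lambda\le6\Lambda(H+k(n+\varepsilon))$. \qed

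\section{Proof of Lemma~\ref{lem:scheme}}\label{app:scheme}

Fix $S,W,z$ as in Definition~\ref{def}. Let $w$ be the orthogonal projection of $z$ on $W$, and let $\rho=\|z-w\|^2$. Write $z_F$ for $z$ with its entries outside $F$ set to zero.

\subsection{Covering half of the arms is enough}

A \emph{partial scheme of quality $\gamma\ge1$} acts on any nonempty $S'\subseteq S$, of size $n'$. It first draws a seed, which determines a set $F\subseteq S'$ of \emph{covered} arms with $\E|F|\ge n'/2$. It then lists $2s$ arms of $S'$ and returns a vector $y$ supported on $F$. The seed and the list do not depend on $z$. Each arm of $S'$ must occupy $2s/n'$ places in expectation, averaging also over the seed. We further require
\[
\E[y\mid\text{seed}]=z_F,\qquad\|y\|\le\gamma n',\qquad\E[yy^\top\mid\text{seed}]\preceq\gamma n'I,\qquad\E\|y\|^2\le\gamma n'(1+\rho/k).
\]
We show that such a partial scheme gives a scheme of quality $\gamma\Lambda^2$.

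Let $S_1=S$. For $j<\Lambda$, draw a seed for $S_j$ and remove the covered set $F_j$ to obtain $S_{j+1}$. An empty set stays empty. Then $\E|S_\Lambda|\le n2^{1-\Lambda}\le1$. On the last layer, put $F_\Lambda=S_\Lambda$ and use the plain rule: list one uniform arm $i\in S_\Lambda$ in all places and return $|S_\Lambda|z_i\mathbf e_i$. This rule meets all the requirements except the last, which is replaced by $\|y\|^2\le|S_\Lambda|^2$.

Now draw $j\in\{1,\dots,\Lambda\}$ and $a\in S$ uniformly. If $a\notin S_j$, list $a$ in all places and return $0$. Otherwise run layer $j$ with its seed and return $\hat z=\Lambda ny/|S_j|$.

Given $j$ and $S_j$, each arm of $S$ occupies $2s/n$ places in expectation, which proves (a). Given all seeds, layer $j$ is run with probability $|S_j|/(\Lambda n)$, and the sets $F_j$ partition $S$. This proves (b). It also shows that $\E[\hat z\hat z^\top\mid\text{seeds}]$ is block diagonal, with blocks of norm at most $\gamma\Lambda n$, which proves (c). Finally,
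\[
\E\|\hat z\|^2\le(\Lambda-1)\,\gamma\Lambda n(1+\rho/k)+\Lambda n\,\E|S_\Lambda|\le\gamma\Lambda^2n(1+\rho/k).
\]

\subsection{Long lists: proof of (i)}

We use the leave-one-out property of uniform samples that underlies \cite{clmmps}. For a sequence $A$ of $s+1$ arms, let $z[A]\in\R^{s+1}$ be the corresponding entries of $z$. Let $P^A$ be the orthogonal projector onto $\{w'[A]:w'\in W\}$.

The seed is a sequence $B=(b_1,\dots,b_s)$ of independent uniform arms of $S'$. For $i\in S'$, put $A=(B,i)$ and $h=P^A_{s+1,s+1}$. The arm $i$ is covered if $h\le1/2$. In that case let $\tilde z_i$ be the number
\[
\frac1{1-h}\sum_{j\le s}P^A_{s+1,j}\,z_{b_j}
\]
clipped to $[-1,1]$. Before clipping, its error is $((I-P^A)z[A])_{s+1}/(1-h)$. Hence
\[
|z_i-\tilde z_i|\le2\,\big|((I-P^A)z[A])_{s+1}\big| .
\]
If $i$ is uniform, the entries of $A$ are exchangeable. So $\E h\le k/(s+1)\le1/4$, and Markov's inequality gives $\E|F|\ge n'/2$. Exchangeability also gives
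\[
\E\sum_{i\in F}(z_i-\tilde z_i)^2\le\frac{4n'}{s+1}\E\|(I-P^A)z[A]\|^2\le\frac{4n'}{s+1}\E\|(z-w)[A]\|^2\le4\rho .
\]
List $B$ and $s$ further independent uniform arms of $S'$. If arm $i$ occurs $\nu_i$ times among the latter, return
\[
y_i=\tilde z_i+\frac{n'\nu_i}{s}(z_i-\tilde z_i)\qquad(i\in F).
\]
Every place is uniform on $S'$, and $\|y\|\le\|y\|_1\le3n'$. Given $B$, the mean of $y$ is $z_F$, and
\[
\E[yy^\top\mid B]\preceq z_Fz_F^\top+\frac{n'}s\operatorname{diag}\big((z_i-\tilde z_i)^2\big)_{i\in F}\preceq5n'I .
\]
Taking traces in the first inequality gives $\E\|y\|^2\le n'+4n'\rho/s$. Since $k\le s$, this is a partial scheme of quality $5$. \qed

\subsection{Short lists: proof of (ii)}

A short list cannot determine a vector of $W$. We use short approximate linear relations among the arms, found by the pigeonhole principle. Put
\[
Q=K^{k/(k+2s)},\qquad\kappa=K^{s/(k+2s)},\qquad\zeta=4s/\kappa,\qquad L=\lfloor sQ\rfloor+1 .
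\]
A \emph{relation} on a sequence $A$ of $2L$ arms is a nonzero vector $r\in\{-1,0,1\}^{2L}$, with at most $2s$ nonzero entries, such that
\[
|\langle r,w'[A]\rangle|\le\zeta\|w'\|_\infty\quad\text{for all }w'\in W .
\]

Any $L$ positions contain the support of a relation. To see this, associate with each $s$-subset of these positions the functional that sums the corresponding entries of $w'[A]$. These functionals lie in the ball of radius $s$ in the dual of $(W,\|\cdot\|_\infty)$. That ball contains at most $\kappa^k$ points at mutual distances greater than $\zeta$. For $\kappa\ge2$ this is the volume bound $(1+2s/\zeta)^k\le\kappa^k$, and for $\kappa<2$ we have $\zeta>2s$. Since $\binom Ls\ge(L/s)^s>Q^s=\kappa^k$, two subsets give functionals within $\zeta$ of each other. The difference of their indicators is a relation.

For each sequence $A$, fix a maximal family of relations with disjoint supports. By the above, these supports contain more than half of the positions.

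The seed consists of a uniform position $J$ and independent uniform arms $a_j\in S'$ at the positions $j\ne J$. Let $A^i$ be the sequence with arm $i$ at position $J$. The arm $i$ is covered if $J$ lies in the support of a relation $r^i$ of the family of $A^i$. We choose the sign so that $r^i_J=1$. For a uniform $i$, the sequence $A^i$ has independent uniform entries and is independent of $J$. Hence $\E|F|\ge n'/2$. For $i\in F$ we have
\[
z_i=\phi_i-\sum_{j\ne J}r^i_jz_{a_j},\qquad\text{where }\phi_i=\langle r^i,z[A^i]\rangle .
\]
A fair coin selects which of the two terms to estimate.
\begin{itemize}
\item \emph{Heads.} Draw $i\in S'$ uniformly. If $i\in F$, list the arms at the positions in the support of $r^i$, fill the remaining places with $i$, and return $2n'\phi_i\mathbf e_i$. Otherwise list only $i$ and return $0$.
\item \emph{Tails.} Draw $j\ne J$ uniformly, list only $a_j$, and return $-2(2L-1)z_{a_j}(r^i_j)_{i\in F}$.
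\end{itemize}
Given the seed, the output has mean $z_F$. Its norm is at most $4Ln'\le8sQn'$.

On tails, the listed arm is uniform. On heads, fix the sequence $A^i$ and sum over the values of $J$. A position in a support of size $\ell$ is used $\ell+(2s-\ell)=2s$ times, and so is a position outside the supports. All positions are thus used equally, and every arm occupies $2s/n'$ places in expectation.

The contribution of tails to $\E[yy^\top\mid\text{seed}]$ has trace at most $4L\cdot2s\cdot n'\le16s^2Qn'$. The contribution of heads is $2n'\operatorname{diag}(\phi_i^2)_{i\in F}\preceq8s^2n'I$. It remains to bound the expected trace of the latter. Since $\|w\|_\infty^2\le2(1+\rho)$,
\[
\phi_i^2\le4\zeta^2(1+\rho)+4s\sum_{j\in\operatorname{supp}r^i}\big((z-w)[A^i]\big)_j^2 .
\]
For a fixed sequence, a given position shares a support with $J$ with probability at most $2s/(2L)$. Each of the $2L$ positions has expected squared residual at most $\rho/n'$. Using $K\zeta^2=16s^2Q$, we obtain
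\[
\E\sum_{i\in F}\phi_i^2\le4K\zeta^2(1+\rho)+8s^2\rho\le72s^2Q(1+\rho).
\]
Therefore $\E\|y\|^2\le160s^2Qn'(1+\rho)$. This is a partial scheme of quality $160ks^2Q$. \qed

\section{Proof of Lemma~\ref{lem:needle}}\label{app:needle}

Since $\Delta\le\delta\le1/4$, all rewards lie in $[0,1]$. Draw the $\xi_t$ independently with density $f(\xi)=\prod_l\cos^2(\pi\xi_l/2)$ on $[-1,1]^D$. Let $\mathbb P_i$ be the resulting law when arm $i$ has the advantage, and $\mathbb P_0$ the law when no arm has it.

The function $\sqrt f$, extended by zero, is Lipschitz. For every $h\in\R^D$,
\[
\int\big(\sqrt{f(\xi-h)}-\sqrt{f(\xi)}\big)^2d\xi\le\int\langle\nabla\sqrt f,h\rangle^2d\xi=\frac{\pi^2}4\|h\|^2 .
\]
So the Hellinger affinity $\int\sqrt{f(\xi-h)f(\xi)}\,d\xi$ is at least $1-\pi^2\|h\|^2/8$.

A list without arm $i$ gives the same observation law under $\mathbb P_i$ and $\mathbb P_0$. For a list containing $i$, the distance assumption provides a vector $h$ with $\|h\|\le\Delta/\delta$, $\langle u_i,h\rangle=\Delta$, and $\langle u_j,h\rangle=0$ for the other listed arms. The listed rewards under $\mathbb P_i$ are then those under $\mathbb P_0$ with $\xi_t$ replaced by $\xi_t+h$. By data processing, their laws have affinity at least $\varphi=1-\pi^2\Delta^2/(8\delta^2)$.

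Let $T_i$ count the rounds whose list contains $i$. Choose $i$ with $\E_0T_i\le mT/K$, and put $n=\lfloor4mT/K\rfloor$. Markov's inequality gives $\mathbb P_0(T_i\le n)\ge3/4$.

Stop the transcript just before the observation of the $(n+1)$-th round containing $i$, or at the end if there is no such round. The stopped transcript determines whether $T_i\le n$. Along every path, at most $n$ of its observations have different conditional laws under $\mathbb P_0$ and $\mathbb P_i$. By backward induction over the rounds, its two laws have affinity at least $\varphi^n$. Their total variation distance is thus at most
\[
\sqrt{2(1-\varphi^n)}\le\frac{\pi\Delta\sqrt n}{2\delta}\le\frac\pi{16}<\frac14 .
\]
Hence $\mathbb P_i(T_i\le n)\ge1/2$. Also $n\le T/2$, because $K\ge8m$.

The noise $\xi_t$ is centred and independent of the list chosen in round $t$. The expected regret against arm $i$ under $\mathbb P_i$ is therefore at least
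\[
\Delta\,\E_i(T-T_i)\ge\frac{\Delta T}4=\frac\delta{64}\sqrt{\frac{KT}m}.
\]
Some realization of $(\xi_t)$ gives at least this regret. \qed

\end{document}
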